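\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}{{\sc Lemma}}
\newtheorem{definition}{{\sc Definition}}

\begin{document}

\title{A Short Proof of Chaos in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two-period matching market of Du and Livne, in which $n$ men and $n$ women with independently drawn, bounded types may match early or wait for one more man and one more woman to arrive. Their main theorem says that, under two assumptions on the type densities, the probability that a pairwise-stable early matching exists tends to zero as $n$ grows. We give a short proof that needs neither their recursive estimate nor any numerical computation. Five consecutive couples with gaps in proportion $2:1:2:3$ rule out stability whenever the lowest of them must wait, and a large market is very likely to contain such a group. The proof uses only the first of the two assumptions, that the densities are positive and continuous at one common interior quantile.
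\end{abstract}

\section{Introduction}

Participants in entry-level labor markets often commit to each other well before the market is meant to clear. \citet{DuLivne2010} showed that a very small uncertainty can leave a market with no stable pattern of such commitments at all. In their model, $n$ men and $n$ women can either pair off now or join an assortative match later, after one more agent has arrived on each side. They call a realization of types \emph{chaotic} if every plan for who leaves early is upset by some individual or some pair. Under regularity conditions on the type distributions, they prove that the probability of chaos tends to one. Does the failure build up gradually across the market, or can one point to the place where it happens?

We show that one can point to it. The obstruction consists of five consecutive couples whose types are separated by gaps roughly in proportion $2:1:2:3$. If the lowest of them waits, then the third and fourth must wait too, and either decision by the second leaves a waiting couple that wants to go. To force the lowest couple to wait, we search for the pattern from the top down and at a large scale. The search does not look at the gaps below the pattern, and these are unlikely to be large enough to matter.

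This proves the theorem whenever the two densities are positive and continuous at a common interior quantile. Du and Livne also assume that the densities are bounded away from zero and infinity below that quantile, and remark that a much weaker condition should do. We find that this second assumption can be dropped.

The literature on early contracting goes back to the case studies of \citet{RothXing} and the insurance model of \citet{LiRosen}, but the work closest to ours is the original proof. That proof converts stable early matchings into assortative ones and passes to a limit model with exponential gaps. It then derives a recursive inequality for the probability that a stretch of that model can be stabilized, and starts the recursion from computed values for stretches of up to 17 gaps. Finally, it returns to the full market with large-deviation bounds. A later version \citep{DuLivne2016} states the corresponding result in terms of sequential stability. We have not been able to consult the proof in that version, so our comparisons refer to the 2010 text. We know of no proof by other authors.

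Several of our ingredients come from \citet{DuLivne2010}, and we reprove those we use. They include the incentive formula \eqref{eq:payoff}, the observations behind Lemma~\ref{lem:wait}, and the use of exponential gaps. Their appendix also controls a run of early matches through its lowest couple, by a geometric series and by multiplying the two partners' inequalities, as we do. Our first three gaps are those of their two-couple example. The general plan of excluding equilibrium by finding one small obstruction is also known: \citet{DDM} use it for random graphical games. In their games each player has fixed neighbors, whereas here a couple's neighbors depend on who waits and may be far away. What we add is the five-couple pattern and the top-down search, which replace the recursion, and an area bound, which replaces the second assumption.

Section~\ref{sec:model} recalls the model and Section~\ref{sec:small} illustrates the pattern. Section~\ref{sec:chaos} states the theorem and derives it from five lemmas, and Section~\ref{sec:conclusion} concludes. The three probabilistic lemmas are proved in the Appendix.

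\section{The Basic Model}\label{sec:model}

\paragraph{Players} There are $n$ men and $n$ women in the first period, and one further man and one further woman enter in the second. All types are independent. Men's types have distribution $F$ with density $f$ on a compact interval $[\underline m,\overline m]$, and women's types have distribution $G$ with density $g$ on a compact interval $[\underline w,\overline w]$. Shrinking the intervals if necessary, we assume that $0<F<1$ and $0<G<1$ in their interiors. Almost surely the first-period types can be listed as
\[
\underline m=m_0<m_1<\dots<m_n<m_{n+1}=\overline m,\qquad
\underline w=w_0<w_1<\dots<w_n<w_{n+1}=\overline w,
\]
where ranks $0$ and $n+1$ are placeholders. \emph{Couple $i$} means the man and the woman of rank $i$.

\paragraph{Preferences} Each agent maximizes the expected type of his or her partner, without discounting.

\paragraph{Game Order} First-period agents observe each other's types, and any man and woman among them may leave together. Those who wait are matched assortatively, along with the two entrants.

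\paragraph{Payoffs from Waiting} Let $L$ be the list of waiting agents. We write $U(m,L)$ for the expected type of the partner of a man $m$ in $L$, and $V(w,L)$ for the same quantity for a woman $w$.

Let $w$ be the woman whose rank in $L$ equals that of $m$. Let $w_-$ and $w_+$ be the women next below and above her in $L$, or $\underline w$ and $\overline w$ if there are none. With probability $F(m)$ the entering man is below $m$, and the type of $m$'s partner is the entering woman's type truncated to $[w,w_+]$. Otherwise it is her type truncated to $[w_-,w]$. In particular $U(m,L)\ge w_-$, and
\begin{equation}\label{eq:payoff}
U(m,L)-w=F(m)\int_w^{w_+}(1-G)\;-\;(1-F(m))\int_{w_-}^{w}G .
\end{equation}
The two terms on the right are his \emph{upside} and his \emph{downside} from waiting. The formula for $V$ is symmetric.

\section{Chaos Among Five Couples}\label{sec:small}

We begin with an informal picture, which the next section makes exact. Near the $p$-th quantile, the upside and the downside in \eqref{eq:payoff} both carry a weight close to $p(1-p)$. So, roughly, a couple wants to leave when the nearest waiting couple below is farther away than the nearest waiting couple above.

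Place five consecutive couples at the positions
\[
0,\quad 2,\quad 3,\quad 5,\quad 8
\]
on both sides of the market, and suppose that the couple at $0$ waits. A run of departures containing the couple at $3$ would have to begin at $2$ or at $3$. The first start has downside $2$ and upside at least $3$, and the second has downside $1$ and upside at least $2$. So the couple at $3$ waits. The couple at $5$ then has downside $2$ and upside at least $3$, and it waits as well.

Now consider the couple at $2$. If it waits, it has downside $2$ and upside $1$, and wants to leave. If it leaves, the couple at $3$ has downside $3$ and upside $2$, and wants to leave. Neither case is stable, whatever the couples above $5$ do.

\section{Chaos}\label{sec:chaos}

An \emph{early matching} pairs some of the first-period men one-to-one with first-period women, not necessarily of the same rank. Paired agents leave and all others wait. The following definition is that of \citet{DuLivne2010}.

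\begin{definition}\label{def:stable}
An early matching with list of waiting agents $L$ is \emph{pairwise stable} if:
\begin{enumerate}
\item every early pair $(m,w)$ has $U(m,L')<w$ and $V(w,L')<m$, where $L'$ is $L$ with $m$ and $w$ added;
\item no man $m$ and woman $w$ in $L$ have both $U(m,L)<w$ and $V(w,L)<m$.
\end{enumerate}
A realization of first-period types is \emph{chaotic} if it has no pairwise-stable early matching.
\end{definition}

\begin{theorem}\label{thm:chaos}
In the model of Section~\ref{sec:model}, suppose that $F(x)=G(y)=p$ for some $p\in(0,1)$, that $f$ is positive and continuous at $x$, and that $g$ is positive and continuous at $y$. Then the probability that the realization is chaotic tends to $1$ as $n\to\infty$.
\end{theorem}

This is Theorem~1 of \citet{DuLivne2010} without its assumption (ii).

\subsection{Roadmap and Main Steps of the Proof}

Steps 1 and 2 are deterministic and give a sufficient condition for chaos. Steps 3 and 4 show that a large market is likely to satisfy it.

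For ranks $0\le a<b<c\le n+1$, define the ratios of downside to upside
\[
\rho(a,b,c)=\frac{(1-F(m_b))\int_{w_a}^{w_b}G}{F(m_b)\int_{w_b}^{w_c}(1-G)},
\qquad
\sigma(a,b,c)=\frac{(1-G(w_b))\int_{m_a}^{m_b}F}{G(w_b)\int_{m_b}^{m_c}(1-F)} .
\]
We say that \emph{$b$ is tempted between $a$ and $c$} if both ratios exceed $1$. By \eqref{eq:payoff}, this means that both members of couple $b$ prefer to leave when their waiting neighbors are couples $a$ and $c$. Both ratios decrease in $c$.

\medskip
\noindent{\bf Step 1. Who waits}: We need only two consequences of stability.

\begin{lemma}\label{lem:wait}
If the realization is not chaotic, then there is a set $S\subseteq\{0,\dots,n+1\}$, containing $0$ and $n+1$, such that:
\begin{enumerate}
\item[(a)] if $a<b<c$ are consecutive elements of $S$, then $b$ is not tempted between $a$ and $c$;
\item[(b)] if a rank $j$ is not in $S$, and $a$ is the largest element of $S$ below $j$, then $a+1$ is tempted between $a$ and $j+1$.
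\end{enumerate}
\end{lemma}

\begin{proof}
Take a pairwise-stable early matching. The members of an early pair $(m,w)$ have the same rank in $L'$. Indeed, if $m$ had the higher rank, his second-period partner would be at worst the woman one rank below his own, so $U(m,L')\ge w$. The opposite case is symmetric.

Hence, for each $k$, the early men with exactly $k$ waiting men below them are paired with the early women with exactly $k$ waiting women below them. These two groups therefore have the same size. The group sizes determine which ranks wait, so the same ranks wait on both sides. Let $S$ consist of these ranks together with $0$ and $n+1$. Then early partners lie between the same two consecutive elements of $S$, and (a) follows from part 2 of Definition~\ref{def:stable}.

For (b), let $c\ge j+1$ be the element of $S$ that follows $a$. Woman $a+1$ leaves with a man of some rank $i$ with $a<i<c$. He strictly prefers her to waiting, so \eqref{eq:payoff} gives
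\[
(1-F(m_i))\int_{w_a}^{w_{a+1}}G\;>\;F(m_i)\int_{w_{a+1}}^{w_c}(1-G).
\]
This remains true if we lower $m_i$ to $m_{a+1}$ and $w_c$ to $w_{j+1}$. Thus $\rho(a,a+1,j+1)>1$. The partner of man $a+1$ gives $\sigma(a,a+1,j+1)>1$ in the same way.
\end{proof}

\noindent{\bf Step 2. The obstruction}: The next lemma is the exact form of the example in Section~\ref{sec:small}.

\begin{lemma}\label{lem:pattern}
Fix a rank $j$ with $1\le j\le n-4$, and write $[a,b,c]$ for the statement that $j+b$ is tempted between $j+a$ and $j+c$. The realization is chaotic if:
\begin{enumerate}
\item[(A)] there is no rank $a<j$ such that $a+1$ is tempted between $a$ and $j+1$;
\item[(B)] $[0,1,3]$, $[1,2,3]$ and $[2,3,4]$ are false, while $[0,1,2]$ and $[0,2,3]$ are true.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose not, and take $S$ from Lemma~\ref{lem:wait}. By (A) and (b), $j\in S$. Next, $j+2\in S$, since otherwise (b) gives $[0,1,3]$ or $[1,2,3]$. Then $j+3\in S$, since otherwise (b) gives $[2,3,4]$. If $j+1\in S$, then $[0,1,2]$ contradicts (a). If $j+1\notin S$, then $[0,2,3]$ contradicts (a).
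\end{proof}

\noindent{\bf Step 3. Finding the obstruction}: Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent exponential random variables with mean $1$. The order statistics of $n$ independent uniform variables on $[0,1]$ have the same joint law as the ratios $(X_1+\dots+X_i)/(X_1+\dots+X_{n+1})$, $1\le i\le n$ \citep{Pyke}. We may therefore construct the types so that
\begin{equation}\label{eq:exp}
F(m_i)=\frac{X_1+\dots+X_i}{X_1+\dots+X_{n+1}},\qquad
G(w_i)=\frac{Y_1+\dots+Y_i}{Y_1+\dots+Y_{n+1}} .
\end{equation}
Fix a small $\eta>0$, depending only on $F$, $G$ and $p$, as specified in the Appendix. Put
\[
\ell=\lfloor (p-\eta)n\rfloor,\qquad r=\lfloor pn\rfloor,\qquad h=\lfloor (p+\eta)n\rfloor .
\]
Two positive numbers are \emph{within a factor $\lambda$} of each other if their ratio lies in $[1/\lambda,\lambda]$.

Between ranks $\ell$ and $h$, incentives are governed by the gaps.

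\begin{lemma}\label{lem:near}
With probability tending to $1$, for all $\ell\le a<b<c\le h$, the ratios $\rho(a,b,c)$ and $\sigma(a,b,c)$ are within a factor $6/5$ of
\[
\frac{Y_{a+1}+\dots+Y_b}{Y_{b+1}+\dots+Y_c}
\qquad\text{and}\qquad
\frac{X_{a+1}+\dots+X_b}{X_{b+1}+\dots+X_c},
\qquad\text{respectively.}
\]
\end{lemma}

A run of departures that starts far below rank $r$ does not reach it.

\begin{lemma}\label{lem:far}
With probability tending to $1$, there is no rank $a<\ell$ such that $a+1$ is tempted between $a$ and $r$.
\end{lemma}

Finally, the pattern $(d_1,d_2,d_3,d_4)=(2,1,2,3)$ appears with no unduly large gap below it.

\begin{lemma}\label{lem:search}
Fix $t>0$. With probability at least $1-3e^{-t}-o(1)$ as $n\to\infty$, some rank $j$ with $r\le j\le h-4$ satisfies
\begin{align}
X_{j+i},\,Y_{j+i}&\in\big[d_it,\ \tfrac65 d_it\big] &&\text{for } i=1,2,3,4, \label{eq:gaps}\\
Y_i&\le \tfrac12\,(Y_{i+1}+\dots+Y_{j+1}) &&\text{for } 1\le i\le j. \label{eq:below}
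\end{align}
\end{lemma}

\noindent{\bf Step 4. Conclusion of the proof}: Fix $t>0$. With probability at least $1-3e^{-t}-o(1)$, the events in Lemmas~\ref{lem:near}, \ref{lem:far} and \ref{lem:search} all occur. We check that the resulting rank $j$ satisfies Lemma~\ref{lem:pattern}.

For $a<\ell$, condition (A) follows from Lemma~\ref{lem:far}, because $j+1>r$ and both ratios decrease in their last argument. For $\ell\le a<j$, Lemma~\ref{lem:near} and \eqref{eq:below} give $\rho(a,a+1,j+1)\le\frac65\cdot\frac12<1$.

For (B), Lemma~\ref{lem:near} and \eqref{eq:gaps} put both $\rho$ and $\sigma$ within a factor $(6/5)^2$ of the following values:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{|c|c|c|c|c|}
\hline
[0,1,3] & [1,2,3] & [2,3,4] & [0,1,2] & [0,2,3]\\
\hline
\frac{d_1}{d_2+d_3}=\frac23 & \frac{d_2}{d_3}=\frac12 & \frac{d_3}{d_4}=\frac23 & \frac{d_1}{d_2}=2 & \frac{d_1+d_2}{d_3}=\frac32\\
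\hline
\end{array}
\]
Since $(6/5)^2<3/2$, the first three statements are false and the last two are true.

The realization is therefore chaotic with probability at least $1-3e^{-t}-o(1)$. As $t$ is arbitrary, Theorem~\ref{thm:chaos} follows. \qed

\section{Conclusion}\label{sec:conclusion}

In a large market with one entrant on each side, chaos can be traced to a single group of five couples. Regularity of the densities is needed only at the quantile where we look for that group. Our argument relies on the fact that one entrant moves an agent by at most one rank, and we make no claim about markets with more entrants.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:near}}

Call a type \emph{central} if its quantile is within $2\eta$ of $p$. By hypothesis $f$ is positive near $x$ and $g$ is positive near $y$. So the central types form two intervals, which shrink to $x$ and $y$ as $\eta\to0$. Choose $\eta<\frac12\min(p,1-p)$ so small that $f$ and $g$ are positive on these intervals and, for all central men's types $m$ and women's types $z$, both
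\[
(1-F(m))\,G(z)\qquad\text{and}\qquad F(m)\,(1-G(z))
\]
are within a factor $\sqrt{6/5}$ of $\kappa\, g(z)$, where $\kappa=p(1-p)/g(y)$. This is possible because all three expressions tend to $p(1-p)$ as $(m,z)\to(x,y)$. We require the same with the two sides exchanged.

By \eqref{eq:exp} and the law of large numbers, with probability tending to $1$ the types of ranks $\ell$ and $h$ are central, and hence so are all types between them. On this event, integrate over $z$. The numerator of $\rho(a,b,c)$ is within a factor $\sqrt{6/5}$ of $\kappa\,(G(w_b)-G(w_a))$, and its denominator is within the same factor of $\kappa\,(G(w_c)-G(w_b))$. Now \eqref{eq:exp} gives the claim for $\rho$, and $\sigma$ is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:far}}

Let $A_n=\sum_{i=0}^n(m_{i+1}-m_i)(w_{i+1}-w_i)$. The numerator of $\rho(a,a+1,r)$ is at most $G(w_{a+1})(w_{a+1}-w_a)$, and that of $\sigma(a,a+1,r)$ is at most $F(m_{a+1})(m_{a+1}-m_a)$. When we multiply the two ratios, the factors $F(m_{a+1})$ and $G(w_{a+1})$ cancel. Thus, for every $a<\ell$,
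\[
\rho(a,a+1,r)\,\sigma(a,a+1,r)\;\le\;\frac{A_n}{\int_{m_\ell}^{m_r}(1-F)\,\int_{w_\ell}^{w_r}(1-G)} .
\]
The types in the denominator converge in probability to the quantiles of orders $p-\eta$ and $p$, so the denominator converges in probability to a positive constant. It therefore suffices to show that $\mathbb E A_n\to0$.

Now $A_n$ is the area of the set of points $(s,z)\in(\underline m,\overline m)\times(\underline w,\overline w)$ for which the number of men below $s$ equals the number of women below $z$. For fixed $(s,z)$ these two numbers are independent. The probability that they agree is thus at most the largest atom of the binomial law with parameters $n$ and $F(s)$. Since $0<F(s)<1$, this atom tends to $0$ by the central limit theorem. Fubini's theorem and bounded convergence give $\mathbb E A_n\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:search}}

Consider the candidates $j=r,r+4,r+8,\dots$ that are at most $h-4$. For different candidates, the events \eqref{eq:gaps} are independent and have the same positive probability, which does not depend on $n$. The number of candidates tends to infinity, so with probability tending to $1$ at least one of them satisfies \eqref{eq:gaps}. Let $J$ be the \emph{largest} that does.

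The event $\{J=j\}$ depends only on variables with index above $j$, so it is independent of $Y_1,\dots,Y_j$. On this event $Y_{j+1}\ge2t$, so \eqref{eq:below} can fail only if $Y_i>t+\frac12(Y_{i+1}+\dots+Y_j)$ for some $i\le j$. Since $\mathbb E e^{-Y_1/2}=2/3$, the probability of this given $J=j$ is at most
\[
\sum_{i=1}^{j}\mathbb E\,e^{-t-(Y_{i+1}+\dots+Y_j)/2}
=e^{-t}\sum_{i=1}^{j}\Big(\frac23\Big)^{j-i}\le 3e^{-t}.
\]
Averaging over the value of $J$ completes the proof. \qed

\end{document}
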